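\documentclass[12pt]{article}
\usepackage[margin=25.4mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Alt}{Alt}

\begin{document}

\title{Exact long-time scaling of the energy cost\\ for target control of complex networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy needed to steer selected nodes of a network depends on the time allowed for control.
Duan, Li, Meng and Wang found how its upper and lower bounds scale with this time when the network is undirected and the number of target nodes equals the dimension of the controllable space.
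Here we remove both restrictions.
For any fixed discrete-time linear network started at the origin, and any output controllable set of targets, we determine the long-time asymptotics of every eigenvalue of the output Gramian.
We obtain the exponential rate, the polynomial factor and the exact leading coefficient, which may oscillate.
We also list all scaling laws that the upper bound can obey for given numbers of nodes and targets.
For almost all link weights, we then express the rates through eigenvalues and matchings, with no reference to eigenvectors, in two classes of networks: directed networks with a self-loop at every node, and connected undirected networks on at least three nodes with any pattern of self-loops.
\end{abstract}

\section{Introduction}

Controllability tells whether a network can be steered, and the energy cost tells how large the inputs must be.
For control of all nodes, the dependence of this cost on the control time was studied in Refs.~\cite{Yan,DuanPRE}.
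Many tasks concern only a set of target nodes.
Such tasks need fewer driver nodes \cite{Gao}, and their cost can drop steeply as targets are removed \cite{Klickstein}.

Duan, Li, Meng and Wang \cite{Duan} derived time scaling laws for target control without assuming that the whole network is controllable.
In their Table~1, each bound of the minimum energy is constant, inversely proportional to the control time, or exponentially small, according to an extreme eigenvalue of the controllable subsystem.
The constants are approximated by trace formulas.
The analysis needs a symmetric adjacency matrix and a target set of the largest possible size.
The target states then determine the whole controllable state, so the problem reduces to full control of a subsystem.

For the full state in continuous time, general matrices have since been treated.
Belabbas and Chen \cite{BC} found the limit of the inverse Gramian and a scaling for Jordan blocks on the imaginary axis.
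Umezu and Sato \cite{US} proved that a suitably scaled Gramian converges for every spectrum.
Related results are Yamamoto's theorem on exponential rates of singular values of matrix powers (see \cite{Nayak}), and Gramian asymptotics for short times \cite{Seidman,TZ}.
These results do not give the long-time spectrum of the Gramian of a target set.
Projection onto the targets mixes modes that grow at different rates, and the small eigenvalues depend on the cancellations among them.

Here we determine that spectrum for every output controllable system (Theorem~\ref{main}), and classify the resulting laws for the upper bound (Theorem~\ref{laws}).
Our first step is a discrete-time version of the scaling in \cite{BC,US}; the new part is the projection onto the targets.
For almost all weights, we further read the rates from eigenvalues and network structure.
We do this for directed networks with all self-loops (Theorem~\ref{directed}) and for connected undirected networks on at least three nodes (Theorem~\ref{undirected}).
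The undirected case uses an idea of Emmrich \cite{Emmrich}: a large Galois group keeps minors of an eigenvector matrix from vanishing.
We prove the group property needed for each such graph.

\section{Results}

We study a network of $n$ nodes with dynamics
\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0 .
\end{equation}
The entry $a_{ij}$ of $A\in\R^{n\times n}$ is the weight of the link from $j$ to $i$.
The columns of $B\in\R^{n\times m}$ are the unit vectors of the driver nodes.
The rows of $C\in\R^{p\times n}$ are the unit vectors of the target set $S$, so $p=|S|$.
Let $\cR=\im[B,AB,\dots,A^{n-1}B]$ be the controllable space and $A_{\rm c}=A|_{\cR}$.
The system is \emph{output controllable} if $C\cR=\R^p$.

In that case, for a control time $\tau\ge n$, the least energy $\sum_{t<\tau}\|u(t)\|^2$ that achieves $y(\tau)=y_f$ is $y_f^\top W_C^{-1}y_f$ (Appendix~\ref{optimal}), where
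\[
W_C=CWC^\top,\qquad W=\sum_{t=0}^{\tau-1}A^tB(A^tB)^\top .
\]
Write $\mu_1(\tau)\ge\dots\ge\mu_p(\tau)$ for the eigenvalues of $W_C$.
Over $\|y_f\|=1$, the exact lower and upper bounds of the minimum energy are
\[
\underline E=1/\mu_1,\qquad \overline E=1/\mu_p .
\]
All asymptotics below are for a fixed system as $\tau\to\infty$.
We write $f\asymp g$ if $f/g$ stays between two positive constants.

\paragraph{Arbitrary networks and targets.}
We first group the modes by modulus.
For each modulus $\rho\ge1$ of an eigenvalue of $A_{\rm c}$, let $\cR_\rho\subseteq\cR$ be the real spectral subspace of the eigenvalues of that modulus.
Let $\cR_0$ be that of all eigenvalues of modulus less than one.
We call these indices $\rho$, including $0$, \emph{levels}, and write $\cR_{\ge\rho}$ and $\cR_{>\rho}$ for the corresponding sums.
For $\rho\ge1$ we have
\[
A|_{\cR_\rho}=\rho K_\rho e^{N_\rho},
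\]
where $K_\rho=\lambda/|\lambda|$ and $N_\rho=\log(A/\lambda)$ on the complex generalized eigenspace of $\lambda$.
Both maps are real, they commute, and $N_\rho$ is nilpotent.
Put $K=\bigoplus_{\rho>1}K_\rho$.
The closure of the set of powers of $K$ is a compact group $\mathbb K$.

Next we record what each level adds at the targets.
Let $\cY_\rho$ be the orthogonal complement of $C\cR_{>\rho}$ in $C\cR_{\ge\rho}$, and let $q_\rho=\dim\cY_\rho$.
Let $C_\rho:\cR_\rho\to\cY_\rho$ be $C$ followed by orthogonal projection.
This map is onto, and $\R^p$ is the orthogonal sum of the $\cY_\rho$.
For $\rho\ge1$ and $1\le j\le q_\rho$, define integers $h_{\rho,1}\ge h_{\rho,2}\ge\dots\ge0$ and $\delta_{\rho,j}$ by
\begin{align}
\#\{j:h_{\rho,j}\ge i\}&=\rank(C_\rho N_\rho^{\,i})\qquad(i\ge0),\label{defh}\\
\delta_{\rho,1}+\dots+\delta_{\rho,j}&=\text{largest degree in $t$ of a $j\times j$ minor of }C_\rho e^{tN_\rho}.\label{defdelta}
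\end{align}
Order the $p$ pairs $(\rho,j)$, $1\le j\le q_\rho$, over all levels by decreasing $\rho$ and then by increasing $j$.
If $(\rho,j)$ is the $k$th pair, put $\rho_k=\rho$ and
\begin{equation}\label{scale}
s_k(\tau)=
\begin{cases}
\rho^{2\tau}\tau^{2\delta_{\rho,j}},&\rho>1,\\
\tau^{2h_{1,j}+1},&\rho=1,\\
1,&\rho=0.
\end{cases}
\end{equation}
Thus
\begin{equation}\label{rate}
\rho_k=\text{the largest level $\rho$ with }\dim C\cR_{\ge\rho}\ge k .
\end{equation}

\begin{theorem}\label{main}
Let $A,B,C$ be any real matrices for which \eqref{sys} is output controllable.
There are continuous functions $\Phi_k:\mathbb K\to(0,\infty)$, given by Eq.~\eqref{Phi} below, such that
\[
\mu_k(\tau)=\Phi_k(K^\tau)\,s_k(\tau)\bigl(1+O(\tau^{-1/2})\bigr),\qquad k=1,\dots,p .
\]
If $\rho_k\le1$, then $\Phi_k$ is constant.
At level $0$ these constants are the eigenvalues of $C_0G_0C_0^\top$, where $G_0$ is the infinite-time Gramian of the subsystem on $\cR_0$.
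For $\rho>1$,
\begin{equation}\label{range}
h_{\rho,j}-j+1\le\delta_{\rho,j}\le h_{\rho,j},
\end{equation}
with equality on the left if $N_\rho$ is a single Jordan block.
\end{theorem}

Table~\ref{tab} displays the cases $k=1$ and $k=p$.
The drivers affect the orders $s_k$ only through $\cR$.
For an undirected network all $h_{\rho,j}$ and $\delta_{\rho,j}$ vanish and $K^2=I$.
If moreover $p=\dim\cR$, then $C$ is injective on $\cR$, and we recover the orders in Table~1 of \cite{Duan}.

\begin{table}[ht]
\centering
\caption{Orders of the bounds of the minimum energy for an output controllable system. Take $\rho=\rho_1$ for the lower bound, and $\rho=\rho_p$, $q=q_\rho$ for the upper bound.}\label{tab}
\medskip
\begin{tabular}{cccc}
\toprule
Level&Lower bound $\underline E$&Upper bound $\overline E$&Leading coefficient\\
\midrule
$\rho=0$&$1$&$1$&constant\\
$\rho=1$&$\tau^{-2h_{1,1}-1}$&$\tau^{-2h_{1,q}-1}$&constant\\
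$\rho>1$&$\rho^{-2\tau}\tau^{-2\delta_{\rho,1}}$&$\rho^{-2\tau}\tau^{-2\delta_{\rho,q}}$&function of $K^\tau$\\
\bottomrule
\end{tabular}
\end{table}

The dependence on $K^\tau$ cannot be removed.
Join two nodes by an undirected link of weight $\rho>1$, and let one of them be the only driver and the only target.
Then $\mu_1$ is the sum of $\rho^{2t}$ over even $t<\tau$.
So $\rho^{-2\tau}\mu_1$ tends to $1/(\rho^4-1)$ along even times and to $\rho^2/(\rho^4-1)$ along odd times.
With one driver and separated moduli, the coefficient has a closed form.

\begin{corollary}\label{one}
Let $m=1$.
Suppose that the $p$ largest levels exceed one and are one-dimensional, with eigenvalues $|\lambda_1|>\dots>|\lambda_p|$.
Let $b_j$ be the spectral component of $B$ for $\lambda_j$, and suppose that $Cb_1,\dots,Cb_p$ are independent.
If $d_j$ is the distance from $Cb_j$ to the span of $Cb_1,\dots,Cb_{j-1}$, then
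\[
\overline E=\frac{\lambda_p^2-1}{d_p^2}\prod_{j<p}\left(\frac{\lambda_j\lambda_p-1}{\lambda_j-\lambda_p}\right)^2\lambda_p^{-2\tau}\bigl(1+O(\tau^{-1/2})\bigr).
\]
\end{corollary}

For example, take the network in Fig.~1 of \cite{Duan}.
It is an undirected star with driver $1$ at the centre, leaves $2,3,4$, a self-loop at node $2$, and unit weights.
The eigenvalues of $A_{\rm c}$ are $2,-\varphi,1/\varphi$, where $\varphi=(1+\sqrt5)/2$.
For the targets $\{1,2,3\}$ used there, $\overline E$ tends to a positive constant.
For the targets $\{1,2\}$ we have $d_2^2=\varphi^2/10$, and $\overline E$ is asymptotic to $2\varphi^{3-2\tau}$.
Releasing one target thus turns a constant cost into an exponentially small one.

Directed networks have further laws.
Consider a directed chain with unit links and a self-loop of weight $\lambda$ at each node, driven at its first node.
Let the targets lie at distances $h_1>\dots>h_p$ from the driver.
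For $|\lambda|\ge1$ there is one Jordan block, and the image of the $i$th power of its nilpotent part is spanned by the nodes at distance at least $i$.
Hence the distances are the integers in \eqref{defh}, and Theorem~\ref{main} gives
\begin{equation}\label{chain}
\mu_k\asymp\tau^{2h_k+1}\quad(|\lambda|=1),\qquad
\mu_k\asymp|\lambda|^{2\tau}\tau^{2(h_k-k+1)}\quad(|\lambda|>1).
\end{equation}
Chains and isolated nodes already produce every possible law for the upper bound.

\begin{theorem}\label{laws}
Fix $1\le p\le n$.
Among output controllable networks with $n$ nodes and $p$ targets, the orders of $\overline E$ that occur are exactly
\[
1,\qquad \tau^{-2j-1}\ \ (0\le j\le n-p),\qquad \rho^{-2\tau}\tau^{-2j}\ \ (\rho>1,\ 1-p\le j\le n-p),
\]
where $j$ is an integer.
\end{theorem}

\paragraph{Rates from the network structure.}
Eq.~\eqref{rate} still involves eigenvectors.
We now fix the graph, the drivers and the targets, and eliminate the eigenvectors for Lebesgue almost all real weights.
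Self-loop weights are among the free weights.

For a nonempty $X\subseteq S$, consider the subnetwork induced by the nodes lying on walks from a driver to $X$, where walks of length zero are allowed.
Let $\Lambda_1(X)\ge\Lambda_2(X)\ge\cdots$ be the moduli of its eigenvalues.

\begin{theorem}\label{directed}
Consider a directed network with a self-loop at every node, in which every target is reachable from a driver.
For almost all weights it is output controllable, and $\mu_k\asymp\max(1,\beta_k)^{2\tau}$ for $1\le k\le p$, where
\[
\beta_k=\min_{X\subseteq S,\ |X|>p-k}\Lambda_{|X|-p+k}(X).
\]
In particular, $\overline E\asymp\max(1,\beta_p)^{-2\tau}$ with $\beta_p=\min_{\emptyset\ne X\subseteq S}\Lambda_{|X|}(X)$.
\end{theorem}

For these weights, $\overline E\to0$ exactly when each set $X$ of targets has at least $|X|$ unstable modes between the drivers and itself.
If the network is strongly connected, $\beta_k$ is the $k$th largest eigenvalue modulus of $A$, wherever the drivers and targets are placed.

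For undirected networks no self-loops are required, so the result also covers networks that cannot be fully controlled from the given drivers.
Let $\nu(X)$ be the largest number of nodes in $X$ that can be assigned pairwise distinct neighbours.
A node with a self-loop is its own neighbour, and a graph with a self-loop is not bipartite.

\begin{theorem}\label{undirected}
Consider a connected undirected network with $n\ge3$.
For almost all symmetric weights, if \eqref{sys} is output controllable, then $\mu_k\asymp\max(1,\beta_k)^{2\tau}$ for $1\le k\le p$, with $\beta_k$ as follows.
\begin{enumerate}
\item[(a)] If the graph is not bipartite, order the eigenvalues of $A$ as $|\lambda_1|\ge\dots\ge|\lambda_n|$. Then $\beta_k=|\lambda_k|$ for $k\le\nu(S)$, and $\beta_k=0$ otherwise.
\item[(b)] If the graph is bipartite, let $S_1,S_2$ be the targets on its two sides, and let $\sigma_1>\sigma_2>\cdots$ be the positive eigenvalues of $A$. Then $\beta_1,\dots,\beta_p$ is the list
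\[
\sigma_1,\dots,\sigma_{\nu(S_1)},\ \sigma_1,\dots,\sigma_{\nu(S_2)},
\]
sorted in decreasing order and padded with zeros.
\end{enumerate}
\end{theorem}

In this setting, a dilation among the targets, meaning $\nu(S)<p$, keeps $\overline E$ away from zero however unstable the network is.
Without such a dilation, $\beta_p=|\lambda_p|$ in case (a) and $\beta_p=\sigma_{\max(|S_1|,|S_2|)}$ in case (b).

\section*{Discussion}

For a fixed output controllable network started at the origin, Theorem~\ref{main} gives the leading long-time behaviour of both energy bounds and of all eigenvalues in between.
Extreme eigenvalues of $A_{\rm c}$ set the exponential rates when the target set is as large as possible.
In general the rates are set by the number of independent target directions that the fastest modes supply.

The exceptional weights in Theorems~\ref{directed} and~\ref{undirected} do occur.
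Take an undirected path on three nodes with links of weight $4$ and self-loops of weight $2$.
Drive one end and take both ends as targets.
The eigenvectors for $2\pm4\sqrt2$ are parallel on the targets, so \eqref{rate} gives $\rho_2=2$ rather than $4\sqrt2-2$.

We have not obtained a structural formula for directed networks in which some self-loops are absent, although Theorem~\ref{main} applies to them.
Our error constants depend on the system, so we make no claim about limits in which the network grows with the control time.

\appendix

\section{Optimal control energy}\label{optimal}

We recall the standard formula.
Let $M=[CA^{\tau-1}B,\dots,CAB,CB]$ and stack the inputs into a vector $u$.
Then $y(\tau)=Mu$ and $MM^\top=W_C$.
For $\tau\ge n$, output controllability means that $M$ has full row rank.
The vector $u^*=M^\top W_C^{-1}y_f$ solves $Mu=y_f$ and is orthogonal to $\ker M$.
It is therefore the solution of least norm, and $\|u^*\|^2=y_f^\top W_C^{-1}y_f$.

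\section{Energy scaling}

The state stays in $\cR$, and $W_C$ does not depend on the state coordinates.
We therefore restrict the system to $\cR$ and use a real basis adapted to the levels, in decreasing order.
Subscripts $+$, $1$ and $0$ on $A$ and $B$ denote their parts on $\cR_{>1}$, $\cR_1$ and $\cR_0$.
Each of these three subsystems is controllable.
Empty blocks are omitted.

\subsection{Energy scaling for full controllability}

Fix a level $\rho\ge1$ and write $N=N_\rho$.
In each complex eigenspace of $K_\rho$, choose a basis of Jordan chains $x,Nx,N^2x,\dots$.
Take real chains for real eigenvalues and conjugate chains for conjugate eigenvalues.
We call $x$ the head of its chain, and the span of all the vectors $N^ix$ the $i$th \emph{layer}.
The projections $P_i$ onto the layers are real and commute with $K_\rho$.
The map $\Theta_\rho=\sum_i\tau^iP_i$ satisfies $\Theta_\rho N=\tau N\Theta_\rho$, so
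\begin{equation}\label{theta}
\Theta_\rho^{-1}e^{tN}=e^{(t/\tau)N}\Theta_\rho^{-1},\qquad \Theta_\rho^{-1}=P_0+O(\tau^{-1}).
\end{equation}
Define $\Delta=\bigoplus_\rho\Delta_\rho$ by
\[
\Delta_\rho=\rho^\tau e^{\tau N_\rho}\quad(\rho>1),\qquad \Delta_1=\tau^{1/2}\Theta_1,\qquad \Delta_0=I .
\]
The next lemma is the discrete-time counterpart of \cite[Theorem~4.1]{BC} and \cite[Theorem~1]{US}.
We leave the rotation $K^\tau$ out of $\Delta$, so that $C\Delta$ does not oscillate.

\begin{lemma}\label{scaled}
There are real positive definite matrices $G_+,G_1,G_0$ such that
\[
\Delta^{-1}W\Delta^{-\top}=G(K^\tau)+O(\tau^{-1/2}),\qquad G(\kappa)=\diag(\kappa G_+\kappa^\top,G_1,G_0).
\]
\end{lemma}

\begin{proof}
Write $B_1=\sum_{|\lambda|=1}B^{(\lambda)}$ according to the eigenspaces of $K_1$.
By \eqref{theta}, uniformly for $0\le t<\tau$, the three blocks of $\Delta^{-1}A^tB$ are
\[
K^\tau A_+^{t-\tau}B_+,\qquad
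\tau^{-1/2}\Bigl(\sum_\lambda\lambda^te^{(t/\tau)N_1}P_0B^{(\lambda)}+O(\tau^{-1})\Bigr),\qquad
A_0^tB_0 .
\]
Their norms are $O(\theta^{\tau-t})$, $O(\tau^{-1/2})$ and $O(\theta^t)$ for some $0<\theta<1$.
Summing products over $t$ shows that the off-diagonal blocks of $\Delta^{-1}W\Delta^{-\top}$ are $O(\tau^{-1/2})$.
The first and last diagonal blocks have the stated form, with exponentially small errors, for
\[
G_+=\sum_{t\ge1}A_+^{-t}B_+(A_+^{-t}B_+)^\top,\qquad G_0=\sum_{t\ge0}A_0^tB_0(A_0^tB_0)^\top .
\]
Both are positive definite by controllability.

For a polynomial $g$ and $|\omega|=1$, the average $\tau^{-1}\sum_{t<\tau}\omega^tg(t/\tau)$ equals $\int_0^1g+O(\tau^{-1})$ if $\omega=1$.
If $\omega\ne1$ it is $O(\tau^{-1})$, by summation by parts.
Hence the middle block is $G_1+O(\tau^{-1})$, where
\[
G_1=\sum_\lambda\int_0^1e^{sN_1}P_0B^{(\lambda)}\bigl(e^{sN_1}P_0B^{(\lambda)}\bigr)^*\,ds .
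\]
If $w^*G_1w=0$, then $w^*N_1^iP_0B^{(\lambda)}=0$ for all $i$ and $\lambda$.
By controllability, the columns of $B^{(\lambda)}$ span the generalized eigenspace of $\lambda$ modulo $\im N_1$.
So the columns of $P_0B^{(\lambda)}$ span its chain heads, and $w=0$.
\end{proof}

\subsection{Energy scaling for target control}

Let $D=\diag(s_1^{1/2},\dots,s_p^{1/2})$, and let $D_\rho$ be its block at level $\rho$.

\begin{lemma}\label{factor}
In suitable orthonormal bases of the spaces $\cY_\rho$, independent of $\tau$,
\[
C\Delta=\bigl(I+O(\tau^{-1})\bigr)\,D\,\bigl(V+O(\tau^{-1/2})\bigr),
\]
where $V=\bigoplus_\rho V_\rho$ is constant and has full row rank.
Moreover $s_1\ge\dots\ge s_p$ for large $\tau$.
\end{lemma}

\begin{proof}
We first show at each level that
\begin{equation}\label{block}
C_\rho\Delta_\rho=\bigl(I+O(\tau^{-1})\bigr)D_\rho\bigl(V_\rho+O(\tau^{-1})\bigr),
\end{equation}
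with $V_\rho$ of full row rank.
At level $0$, take $V_0=C_0$.

For any $\rho\ge1$, write $h_j=h_{\rho,j}$.
Choose an orthonormal basis $(y_j)$ of $\cY_\rho$ such that, for each $i$, the $y_j$ with $h_j\ge i$ span $\im(C_\rho N^i)$.
Then $y_j^\top C_\rho P_i=0$ for $i>h_j$.
In this basis,
\begin{equation}\label{flag}
C_\rho\Theta_\rho=\diag(\tau^{h_j})\bigl(Z+O(\tau^{-1})\bigr),
\end{equation}
where $Z$ has rows $z_j=y_j^\top C_\rho P_{h_j}$.
These rows are independent.
Indeed, rows with different $h_j$ are supported on different layers.
Suppose that $y$ is a combination of the $y_j$ with $h_j=i$, and that $y^\top C_\rho P_i=0$.
Since $\im N^i=\im P_i\oplus\im N^{i+1}$, the vector $y$ is orthogonal to $\im(C_\rho N^i)$.
It also lies in that space, so $y=0$.
For $\rho=1$, this proves \eqref{block} with $V_1=Z$.

For $\rho>1$ we use another basis.
Take the Smith normal form of $C_\rho e^{\tau N}$ over the ring of real rational functions bounded at infinity, which is a discrete valuation ring with uniformizer $1/\tau$.
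This classical form, the Smith--McMillan form at infinity, reads
\[
C_\rho e^{\tau N}=U(\tau)\,T\,H(\tau),\qquad T=\diag(\tau^{\delta_{\rho,j}}).
\]
Here $U,H$ are rational and bounded at infinity, $U(\infty)$ is invertible, and $H(\infty)$ has full row rank.
The exponents are nonincreasing, and the Cauchy--Binet formula identifies them with those in \eqref{defdelta}.
By QR factorization, choose the orthonormal basis of $\cY_\rho$ so that $R=U(\infty)$ is upper triangular.
Then
\[
C_\rho e^{\tau N}=\bigl(U(\tau)R^{-1}\bigr)\,T\,\bigl(T^{-1}RT\bigr)H(\tau).
\]
The matrix $T^{-1}RT$ is upper triangular, has the same diagonal as $R$, and contains only nonpositive integer powers of $\tau$.
It therefore converges to an invertible matrix, with error $O(\tau^{-1})$.
This proves \eqref{block} with $V_\rho=\lim T^{-1}RTH(\tau)$.

It remains to consider the block of $C\Delta$ from $\cR_\sigma$ to $\cY_\rho$ for $\sigma\ne\rho$.
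It vanishes for $\sigma>\rho$, by the definition of $\cY_\rho$.
For $\sigma<\rho$ it is $O(\|\Delta_\sigma\|)$.
The product $\|D_\rho^{-1}\|\,\|\Delta_\sigma\|$ is exponentially small if $\rho>1$, and is $O(\tau^{-1/2})$ if $\rho=1$.
So these blocks are absorbed in the error term of the last factor.
\end{proof}

We can now define the coefficients.
Partition $\{1,\dots,p\}$ into the maximal intervals $J$ on which the functions $s_k$ coincide.
The matrix $Q(\kappa)=VG(\kappa)V^\top$ is positive definite, uniformly on the compact group $\mathbb K$.
Its block Cholesky factorization is $Q=L\widehat QL^\top$, where $L$ is block lower triangular with identity diagonal blocks and $\widehat Q=\bigoplus_J\widehat Q_J$.
With $J^-$ denoting the indices before $J$, set
\begin{equation}\label{Phi}
(\Phi_k(\kappa))_{k\in J}=\text{eigenvalues of }\widehat Q_J=Q_{JJ}-Q_{JJ^-}Q_{J^-J^-}^{-1}Q_{J^-J},
\end{equation}
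in decreasing order.
These functions are continuous and positive.

\begin{proof}[Proof of Theorem~\ref{main}]
If $F=I+O(\varepsilon)$ and $M$ is positive definite, the min--max principle shows that corresponding eigenvalues of $FMF^\top$ and $M$ have ratio $1+O(\varepsilon)$, uniformly in $M$.
By Lemmas~\ref{scaled} and~\ref{factor},
\[
W_C=FD\bigl(Q+O(\tau^{-1/2})\bigr)DF^\top,\qquad F=I+O(\tau^{-1}),\quad Q=Q(K^\tau).
\]
The middle factor lies between $(1-c\tau^{-1/2})Q$ and $(1+c\tau^{-1/2})Q$ in the semidefinite order, for some constant $c$.
Up to relative errors $O(\tau^{-1/2})$, the $\mu_k$ are therefore the eigenvalues of
\[
DQD=(DLD^{-1})\,D\widehat QD\,(DLD^{-1})^\top .
\]
If $i$ lies in a later interval than $j$, then $s_i/s_j=O(\tau^{-1})$.
As $L$ is bounded, $DLD^{-1}=I+O(\tau^{-1/2})$.
The eigenvalues of $D\widehat QD$ are the numbers $s_k\Phi_k(K^\tau)$, and they are in decreasing order for large $\tau$.
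This proves the asymptotic formula.
The matrix $Q$ is block diagonal with respect to the three groups $\rho>1$, $\rho=1$ and $\rho=0$.
Its last two blocks are the constant matrices $V_1G_1V_1^\top$ and $C_0G_0C_0^\top$, which proves the claims for $\rho_k\le1$.

To prove \eqref{range}, fix $\rho>1$ and drop it from the exponents.
By the Smith form, the $j$th singular value of $C_\rho e^{\tau N}$ has order $\tau^{\delta_j}$.
In the basis $(y_j)$, Eqs.~\eqref{theta} and \eqref{flag} give
\begin{equation}\label{twoscale}
C_\rho e^{\tau N}=\diag(\tau^{h_i})\bigl(Ze^N+O(\tau^{-1})\bigr)\Theta_\rho^{-1}.
\end{equation}
All rows from the $j$th onwards are $O(\tau^{h_j})$, so $\delta_j\le h_j$.

We claim that the first $j$ rows of $Ze^N$ remain independent when restricted to layers $0,\dots,j-1$.
Let $z$ be a combination of $z_1,\dots,z_j$ such that $ze^N$ vanishes on those layers.
For a chain head $x$, the polynomial $g(s)=ze^{sN}x$ involves only the powers $s^{h_1},\dots,s^{h_j}$.
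Also $g^{(i)}(1)=ze^NN^ix=0$ for $i<j$.
A polynomial with at most $j$ monomials and a zero of order $j$ at $1$ vanishes identically, because applying $(s\,d/ds)^i$ at $1$ gives a Vandermonde system.
Hence $zN^ix=0$ for all $i$ and all heads $x$.
So $z=0$, and the claim follows.
On these layers the singular values of $\Theta_\rho^{-1}$ are at least a constant times $\tau^{1-j}$.
Restricting \eqref{twoscale} to them and to the first $j$ rows gives $\delta_j\ge h_j-j+1$.

If $N$ is a single Jordan block, each layer is one-dimensional.
Then \eqref{twoscale} bounds the degree of every $j\times j$ minor by $\sum_{i\le j}(h_i-i+1)$.
Together with the lower bounds, this forces $\delta_j=h_j-j+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{one}]
Use $b_j$ as the basis vector of its level.
Up to a simultaneous change of signs of rows and columns, $Q_{ij}=d_id_j/(\lambda_i\lambda_j-1)$ for $i,j\le p$.
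Each interval $J$ is a singleton, so $\Phi_p$ is the ratio of the leading principal minors of $Q$ of orders $p$ and $p-1$.
The result follows from Cauchy's identity
\[
\det\Bigl(\frac1{\lambda_i\lambda_j-1}\Bigr)_{i,j\le k}=\frac{\prod_{i<j\le k}(\lambda_i-\lambda_j)^2}{\prod_{i,j\le k}(\lambda_i\lambda_j-1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{laws}]
If $\rho_p=0$, the order is $1$.
Otherwise put $\rho=\rho_p$, $q=q_\rho$ and $h=h_{\rho,q}$.
The higher levels supply $p-q$ target directions, so $\dim\cR_\rho\le n-p+q$.
The ranks of the powers of $N_\rho$ decrease strictly until they vanish.
Hence $q\le\rank N_\rho^h\le\dim\cR_\rho-h$, and $0\le h\le n-p$.
For $\rho>1$, Eq.~\eqref{range} now gives $1-p\le\delta_{\rho,q}\le n-p$.
So no other orders occur.

The order $1$ occurs for $A=0$ with every target driven.
For the other orders, use a chain as in \eqref{chain} with $\lambda=\rho\ge1$.
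If $0\le j\le n-p$, give it $j+1$ nodes and make only its last node a target.
If $\rho>1$ and $1-p\le j<0$, give it $1-j$ nodes and make all of them targets.
Complete the target set with isolated driver nodes having self-loops of weight $2\rho$.
Then add isolated undriven nodes until there are $n$ nodes.
The matrix $W_C$ is block diagonal, and for large $\tau$ its smallest eigenvalue comes from the chain.
By \eqref{chain} it has the required order.
\end{proof}

\section{Energy scaling for generic weights}

We allow complex weights during the proofs.
The properties we consider are expressed by polynomial equations and inequations, with quantifiers over eigenvalues and eigenvectors.
By Chevalley's theorem, each defines a constructible set of complex weights.
A constructible set of positive measure contains the complement of a hypersurface, and so contains almost all real weights.
We call such a property \emph{generic}.

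Each real ray from the origin contains only finitely many weightings with an eigenvalue of modulus one.
We may therefore exclude these weightings.
When $A_{\rm c}$ is diagonalizable, Theorem~\ref{main} then gives $\mu_k\asymp\max(1,\rho_k)^{2\tau}$.
It remains to compute the dimensions in \eqref{rate}.

\subsection{Directed networks with self-loops}

We use the following case of the structural controllability theorem \cite{Lin,SP}: if every node has a self-loop and is reachable from an input, the system is controllable for generic weights.

The spectrum of $A$ is the union of the spectra of its strongly connected components.
Say that a simple eigenvalue \emph{reaches} a node if there is a walk from its component to that node.
The nodes so reached span an invariant subspace on which this eigenvalue occurs.
Its eigenvector therefore vanishes at all other nodes.
The next lemma shows that these zeros are generically the only cause of rank loss.

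\begin{lemma}\label{match}
For a directed graph with all self-loops, the following holds generically.
The eigenvalues are simple.
If a set $J$ of eigenvalues can be matched bijectively to a set $X$ of nodes, with each eigenvalue reaching its partner, then the eigenvectors of $J$ restricted to $X$ are independent.
\end{lemma}

\begin{proof}
First suppose that the only cycles are the self-loops.
The eigenvalues are then the $a_{jj}$, and we regard $J$ as a set of nodes, with matching $\pi:J\to X$.
Let $F_j$ be the set of nodes other than $j$ that are reachable from $j$.
The eigenvector $v_j$ equals $1$ at $j$, equals
\[
(a_{jj}I-A_{F_jF_j})^{-1}A_{F_jj}
\]
on $F_j$, and vanishes elsewhere.
We show by induction on $|J|$ that the rational function $\det(v_j|_X)_{j\in J}$ is nonzero.
The empty determinant is $1$.

Choose $j\in J$ that is not reachable from another member of $J$.
The variable $a_{jj}$ then occurs only in the column $v_j$.
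Fix generic values of the other weights, so that $(A_{F_jF_j},A_{F_jj})$ is controllable.
Expanding in powers of $1/a_{jj}$ shows that, as $a_{jj}$ varies, the vectors $v_j$ span the coordinate subspace of $\{j\}\cup F_j$.
If the determinant vanished identically, it would by linearity still vanish with $v_j$ replaced by the unit vector of $\pi(j)$.
The determinant for $J\setminus\{j\}$ and $X\setminus\{\pi(j)\}$ would then vanish identically, contrary to the induction hypothesis.

For a general graph, work in a small complex ball of weights around a diagonal matrix with distinct entries.
There the eigenvalues are simple and are labelled by the nodes, with the $j$th belonging to the component of node $j$.
The eigenvectors, normalized by $v_j(j)=1$, are holomorphic.
Given $J$ and $X$ that can be matched, choose a matching and connecting walks of least total length.
The union of these walks has no directed cycle.
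Otherwise we could subtract that cycle from the integer flow formed by the walks, and decompose the rest into walks from $J$ to $X$, and possibly cycles, of smaller total length.

Set to zero all weights other than the self-loops and the links of these walks.
By the first case, $\det(v_j|_X)_{j\in J}$ does not vanish identically on this slice of the ball.
It is thus a nonzero holomorphic function on the ball.
There are finitely many pairs $(J,X)$, so the asserted property holds on a set of positive measure and is generic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{directed}]
Nodes that are not reachable from a driver stay at zero, so delete them.
The remaining network is generically controllable and has simple spectrum.
Fix a real $\rho>1$.
By Lemma~\ref{match} and the zeros of the eigenvectors, $\dim C\cR_{\ge\rho}$ is the size of a largest matching between eigenvalues of modulus at least $\rho$ and targets that they reach.
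The eigenvalues reaching some node of $X$ are exactly those of the subnetwork defining $\Lambda_i(X)$.
The deficiency form of Hall's theorem gives
\[
\dim C\cR_{\ge\rho}=\min_{X\subseteq S}\bigl(p-|X|+\#\{i:\Lambda_i(X)\ge\rho\}\bigr).
\]
This is at least $k$ exactly when $\rho\le\beta_k$.
Hence $\max(1,\rho_k)=\max(1,\beta_k)$.
\end{proof}

\subsection{Undirected networks}

Let $\cG$ be a connected undirected graph on at least three nodes, with one variable $a_e$ for each link $e$, including self-loops.
Generic simplicity and controllability of its nonzero modes, and the rank of a set of rows of $A$, were studied by Li et al.~\cite{Li}.
We need the ranks of arbitrary sets of eigenvectors on the targets, and we recover those facts along the way.

\begin{lemma}\label{irreducible}
We have $\det(zI-A)=z^{n-r}f_{\cG}(z)$, where $f_{\cG}\ne z$ is irreducible in $\mathbb C[a,z]$ and its degree $r$ in $z$ is the generic rank of $A$.
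\end{lemma}

\begin{proof}
Factor the determinant into irreducible polynomials monic in $z$, listed with multiplicity.
Each is homogeneous in $(a,z)$.
Keep only two links $e,e'$ that share a node, and set the other weights to zero.
The determinant becomes a power of $z$ times $z^2-a_e^2-a_{e'}^2$, or times $z^2-a_{e'}z-a_e^2$ if $e'$ is a self-loop.
Both quadratics are irreducible.
So exactly one factor in the list does not become a power of $z$.
It is also the unique such factor when only $e$, or only $e'$, is kept.
By connectivity, it is the same factor $f_{\cG}$ for all links.

For any other factor, the sum of the squares of its roots is a quadratic form in $a$.
This form is nonnegative for real $a$, because $A$ is then real symmetric.
It vanishes on every coordinate axis, and so vanishes identically.
The roots of that factor are thus zero for all real $a$, and the factor is $z$.
Finally, the rank of a real symmetric matrix is its number of nonzero eigenvalues.
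\end{proof}

Let $\Omega_{\cG}$ be the set of complex weights at which $f_{\cG}$ has $r$ distinct nonzero roots.
It is the complement of a hypersurface.
Continuing the roots along closed paths in $\Omega_{\cG}$ gives the monodromy group $\Gamma(\cG)$.
This group is transitive, since $f_{\cG}$ is irreducible.
For a bipartite graph it also permutes the pairs $\{\lambda,-\lambda\}$.

\begin{lemma}\label{monodromy}
For every $k$, the group $\Gamma(\cG)$ is transitive on $k$-element sets of roots if $\cG$ is not bipartite, and on $k$-element sets of pairs if $\cG$ is bipartite.
\end{lemma}

\begin{proof}
We use the usual specialization principle.
Suppose that closed paths of weights on a subgraph, with a common base point, permute a set $R$ of roots of $f_{\cG}$ that stay simple along the paths.
A complex hypersurface has real codimension two, so a small perturbation moves the paths into $\Omega_{\cG}$.
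The perturbed paths permute the nearby roots in the same way.
In particular, let $\cH$ be a connected subgraph on at least three nodes.
Then a subgroup of $\Gamma(\cG)$ preserves a set $R$ of $\deg_z f_{\cH}$ roots and acts on it as $\Gamma(\cH)$.
We can grow $\cH$ to $\cG$ one link at a time through connected graphs.
Each step raises the generic rank by at most two.

If $\cG$ is bipartite, start from a path with two links, which has one pair of roots.
Suppose that the old pairs are permuted by the full symmetric group.
A step adds at most one pair.
If it adds one, the stabilizer of the new pair induces all permutations of the old ones, and transitivity gives the full symmetric group again.
If it adds none, specialization gives the same conclusion.

Now let $\cG$ be non-bipartite.
We claim that each step preserves the property of having at least three roots and containing the alternating group on them.
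Let $R$ be the set of old roots.
Every $3$-cycle on $R$ lifts to an element preserving $R$.
The square of this element fixes the new roots, since there are at most two.
Hence the new group contains $\Alt(R)$, acting trivially outside $R$.
By transitivity, each root lies in a translate $\gamma R$.
This translate meets $R$, because $R$ contains more than half of the roots.
Alternating groups on two intersecting sets of size at least three generate the alternating group on their union.
The claim follows.

We need a subgraph from which to start.
A path on three nodes with a self-loop at one end has rank three, and any transitive group on three points contains the alternating group.
An odd cycle of length $\ell\ge3$ has determinant $2\prod_e a_e$, and so has rank $\ell$.
Deleting one link leaves a path, with a simple zero root and $\ell-1$ roots that are permuted transitively.
The group of the cycle is therefore $2$-transitive.
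Keeping only a path with two links and a perfect matching of the other nodes leaves the generically simple roots $0$, $\pm\sqrt{a^2+b^2}$ and $\pm a_i$.
Letting $a^2+b^2$ wind once around zero gives a transposition.
The group of the cycle is thus the full symmetric group.

If $\cG$ contains one of these subgraphs, then $\Gamma(\cG)$ contains the alternating group on $r\ge3$ roots, which is transitive on $k$-element sets.
Otherwise $\cG$ is a star whose only self-loop is at its centre.
Then $r=2$, and transitivity is enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{undirected}]
For a node set $X$, let $C_X$ select its coordinates.
We first check that generically
\begin{equation}\label{termrank}
\rank(C_XA)=\nu(X).
\end{equation}
Expanding minors gives the upper bound.
For the lower bound, take an injective assignment $\pi$ of neighbours to a subset $X'\subseteq X$ of size $\nu(X)$, and keep only the links $\{x,\pi(x)\}$.
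The orbits of $\pi$ are disjoint paths and cycles.
They split the submatrix with rows $X'$ and columns $\pi(X')$ into blocks.
A path gives a triangular block with nonzero diagonal.
A cycle gives the weighted adjacency matrix of a self-loop, a single link or a cycle, whose determinant is a nonzero polynomial.
This proves \eqref{termrank}.

Suppose that $\cG$ is not bipartite.
By Lemma~\ref{monodromy}, the pairs $(a,J)$, with $a\in\Omega_{\cG}$ and $J$ a set of $k$ nonzero eigenvalues, form a connected finite covering of $\Omega_{\cG}$.
The spectral projection $\Pi_J$ is holomorphic on this covering.
So $\rank(C_X\Pi_J)$ takes its maximum value outside a proper analytic subset, whose image in $\Omega_{\cG}$ has measure zero.
Generically, therefore, this rank depends on $J$ only through $k$.

If the rank of each subfamily of a finite family of vectors depends only on its size $k$, that rank is the minimum of $k$ and the total rank.
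For real weights, the eigenvectors with nonzero eigenvalues span $\im A$.
Thus, by \eqref{termrank},
\begin{equation}\label{uniform}
\rank(C_X\Pi_J)=\min\{k,\nu(X)\}
\end{equation}
for almost all real weights and all $X$ and $J$.

If $\cG$ is bipartite, the eigenvectors for $\pm\sigma_j$ have the form $(v_j,\pm w_j)$ with respect to the two sides.
They span the same plane as $(v_j,0)$ and $(0,w_j)$.
The same argument, applied to the $v_j$ or to the $w_j$, gives \eqref{uniform} when $J$ consists of $k$ pairs and $X$ lies on one side.
Consequently,
\begin{equation}\label{bip}
\rank(C\Pi_J)=\min\{k,\nu(S_1)\}+\min\{k,\nu(S_2)\}.
\end{equation}

In both cases, take $k=1$ and let $X$ be a single driver node in \eqref{uniform}.
Every eigenvector with a nonzero eigenvalue is then nonzero at that driver.
Its spectral projection has rank one and is a polynomial in $A$, so the eigenvector lies in $\cR$.
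For $\rho>1$, the number $\dim C\cR_{\ge\rho}$ is therefore given by \eqref{uniform} with $X=S$, or by \eqref{bip}, where $J$ collects all eigenvalues of modulus at least $\rho$.
Substitution in \eqref{rate} proves (a) and (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Yan} Yan, G., Ren, J., Lai, Y.-C., Lai, C.-H. \& Li, B. Controlling complex networks: How much energy is needed? \emph{Physical Review Letters} \textbf{108}, 218703 (2012).

\bibitem{DuanPRE} Duan, G., Li, A., Meng, T., Zhang, G. \& Wang, L. Energy cost for controlling complex networks with linear dynamics. \emph{Physical Review E} \textbf{99}, 052305 (2019).

\bibitem{Gao} Gao, J., Liu, Y.-Y., D'Souza, R. M. \& Barab\'asi, A.-L. Target control of complex networks. \emph{Nature Communications} \textbf{5}, 5415 (2014).

\bibitem{Klickstein} Klickstein, I., Shirin, A. \& Sorrentino, F. Energy scaling of targeted optimal control of complex networks. \emph{Nature Communications} \textbf{8}, 15145 (2017).

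\bibitem{Duan} Duan, G., Li, A., Meng, T. \& Wang, L. Energy cost for target control of complex networks. arXiv:1907.06401 (2019).

\bibitem{BC} Belabbas, M.-A. \& Chen, X. On infinite-horizon minimum energy control. arXiv:2502.17795 (2025).

\bibitem{US} Umezu, K. \& Sato, K. Infinite-horizon controllability scores for linear time-invariant systems. arXiv:2601.10260 (2026).

\bibitem{Nayak} Nayak, S. A stronger form of Yamamoto's theorem on singular values. arXiv:2303.01252 (2023).

\bibitem{Seidman} Seidman, T. I. How violent are fast controls? \emph{Mathematics of Control, Signals, and Systems} \textbf{1}, 89--95 (1988).

\bibitem{TZ} Tr\'elat, E. \& Zuazua, E. Two-term small-time spectral expansions for controllability Gramians. arXiv:2609.37077 (2026).

\bibitem{Emmrich} Emmrich, T. Chebotar\"ev's nonvanishing minors for eigenvectors of random matrices and graphs. arXiv:2304.12075 (2023).

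\bibitem{Lin} Lin, C.-T. Structural controllability. \emph{IEEE Transactions on Automatic Control} \textbf{19}, 201--208 (1974).

\bibitem{SP} Shields, R. W. \& Pearson, J. B. Structural controllability of multiinput linear systems. \emph{IEEE Transactions on Automatic Control} \textbf{21}, 203--212 (1976).

\bibitem{Li} Li, J., Chen, X., Pequito, S., Pappas, G. J. \& Preciado, V. M. Structural target controllability of undirected networks. arXiv:1809.06773 (2018).

\end{thebibliography}

\end{document}
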